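# A Globally and Superlinearly Convergent Newton Method for the Quasi-Variational Inequality of Impulse Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an undamped Newton method solves the unpenalized quasi-variational inequality of Bensoussan and Lions with superlinear speed in function space. Each step requires one obstacle problem and one linear equation, and any supersolution may serve as the initial guess. We assume neither smallness of the data, nor regularity of the free boundary, nor strict complementarity, nor uniqueness of the optimal impulses. In dimension $d\ge 2$, the error after $k$ steps is at most $C\exp(-k(\log k)^{1/d}/C)$. The same bound holds for finite differences with a constant independent of the mesh. A worst-case construction shows that the bound is sharp in the plane. Optimal switching systems are covered as a special case.

## 1 Introduction

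We study the numerical solution of the quasi-variational inequality (QVI)

$$
\begin{gathered}
u\in V\cap C(\bar\Omega),\quad 0\le u\le\Phi(u),\qquad a(u,v-u)\ge\int_\Omega f(v-u)\quad\forall v\in V,\ v\le\Phi(u),\\
\text{where}\quad \Phi(u)(x):=\min_{z\in\bar\Omega}\big(u(z)+c(x,z)\big).
\end{gathered}\tag{Q}
$$

Here $V$ is $H_0^1(\Omega)$ or $H^1(\Omega)$, $a$ is an elliptic bilinear form, and $c(x,z)$ is the cost of moving a diffusion instantaneously from $x$ to $z$. This is the problem for which QVIs were introduced [3]. If $S$ denotes the map that sends an obstacle to the solution of the obstacle problem, then (Q) becomes

$$u=H(u),\qquad H:=S\circ\Phi. \tag{F}$$

The classical method for (F) is *iterated optimal stopping*, $u_{k+1}=H(u_k)$. Hanouzet and Joly [10] proved that it converges geometrically. After discretization, one can also use policy iteration [2, 5], which is a form of Newton's method [4, 17]. The finite-dimensional theory, however, gives no superlinear rate that survives mesh refinement. Reisinger and Zhang [18] prove monotone convergence of policy iteration for discretized penalty approximations, and they observe mesh-independence empirically. Superlinear convergence in function space is known for equations with controlled drift [12], where the nonsmooth term is of lower order.

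Alphonse, Christof, Hintermüller and Papadopoulos [1] obtained superlinear convergence in function space for unregularized QVIs by applying a semismooth Newton method to (F). They require the obstacle map to be Newton differentiable with values in $\{v\in H_0^1(\Omega):\Delta v\in L^p(\Omega)\}$, and their global result requires a contraction. Impulse control is one of their motivating examples, but it meets neither requirement. The map $\Phi$ in (Q) gains no regularity, creates kinks, and commutes with the addition of constants. Its lack of compactness is also a known obstruction in sensitivity analysis [6].

We show that the Newton method of [1] nevertheless converges globally and superlinearly for (Q). The proof does not pass through Newton differentiability of $H$. Because of the fixed cost, an optimal impulse ends at a positive distance from the contact set, as is well known (cf. [3, 9]). The iteration therefore evaluates its own error only where that error is harmonic, and this restores compactness. Concavity then shows that a step can be slow only if no much later step has nearly the same linearization. Counting the possible linearizations bounds the total number of slow steps.

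To our knowledge, this is the first superlinear convergence result for (Q) in function space, and the first superlinear bound for its discretization that is uniform in the mesh.

We borrow two ideas. The comparison of two supergradients of a pointwise concave map is modelled on Christof and Wachsmuth [7]. The covering estimate in Lemma 2.6 is a variant of the width bound of Hauck, Ma and Peterseim [11], and we prove it by the trace and determinant argument of Li [14].

### 1.1 Main results

- **Theorem 2.5** gives global monotone convergence in an abstract setting. It also shows that all but $\exp(C\log^d(1/\delta))$ steps reduce the error by a prescribed factor $\delta$.
- **Theorem 3.3** applies this to (Q), with bounded measurable coefficients on Lipschitz sets.
- **Theorem 3.5** proves mesh-independence for finite differences on a cube.
- **Theorem 4.1** shows that the resulting worst-case rate $\exp(-\Theta(k\sqrt{\log k}))$ is exact for $d=2$.

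We do not know whether the exponent $1/d$ is optimal for $d\ge3$. All counts refer to outer iterations. The cost of the inner obstacle solver is a separate matter; see [16].

### 1.2 Notation and basic concepts

Throughout, $X\subset\mathbb R^d$ is compact, $d\ge2$, and $\mu$ is a Borel probability measure on $X$. Open sets and open balls $B_r(x)$ are taken relative to $X$. We write $\mathcal B(X)$ for the bounded Borel functions and $C_+(X)$ for the nonnegative continuous functions. Further,

$$\|v\|_D:=\sup_D|v|,\qquad \|v\|:=\|v\|_X,\qquad \|v\|_2:=\Big(\int v^2\,d\mu\Big)^{1/2},$$

with $\|v\|_\emptyset:=0$. A *kernel* is an operator on $\mathcal B(X)$ of the form $Pv(x)=\int v\,d\omega_x$, where the $\omega_x$ are nonnegative measures of mass at most one. It is *carried by* $D$ if all $\omega_x$ are concentrated on $D$. In that case $\|Pv\|\le\|v\|_D$.

## 2 Newton's method for fixed-point problems with intervention operators

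We first isolate the properties shared by (Q) and its discretization.

### 2.1 Setting and solvability

**Assumption 2.1 (Costs).** There is $\kappa>0$ such that:

i) $c\colon X\times X\to[\kappa,\infty]$ is lower semicontinuous;

ii) $c(x,y)+c(y,z)\ge c(x,z)+\kappa$ whenever $x\ne z$;

iii) $\Phi(v)(x):=\min_{z\in X}(v(z)+c(x,z))$ defines a map $\Phi\colon C(X)\to C(X)$.

Condition ii) says that merging two impulses saves one fixed cost.

**Assumption 2.2 (Solution operator).** We are given $u^\circ\in C_+(X)$, a number $\Lambda\ge\max(\kappa,\|u^\circ\|)$, and a map $S\colon\{\psi\in C(X):\psi\ge\kappa\}\to C(X)$ with $S(\psi)\le\min(\psi,u^\circ)$. Define the active set $A(\psi):=\{S(\psi)=\psi\}$ and the inactive set $I(\psi):=X\setminus A(\psi)$.

i) For each $\psi$ there is a kernel $P_\psi$, carried by $A(\psi)$, such that $P_\psi u^\circ\le u^\circ$ and

$$S(\phi)\le u^\circ+P_\psi(\phi-u^\circ)\quad\text{for all }\phi,\text{ with equality for }\phi=\psi. \tag{2.1}$$

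ii) For each open $U$ there is a linear space $\mathcal H(U)\subset\mathcal B(X)$ of functions that are continuous on $U$. These spaces decrease as $U$ increases, the range of $P_\psi$ lies in $\mathcal H(I(\psi))$, and

$$y(x)^2\le C_0r^{-d}\int_{B_r(x)}y^2\,d\mu\qquad\text{if } y\in\mathcal H(U),\ B_r(x)\subset U,\ 0<r\le1. \tag{2.2}$$

In the applications, $u^\circ$ is the unconstrained solution, $\mathcal H(U)$ consists of the functions harmonic in $U$, and $P_\psi$ is harmonic extension from the active set. Both assumptions are in force for the rest of this section.

Let $u\in C_+(X)$ and $\psi=\Phi(u)$. The pairs $(x,z)$ with $u(z)+c(x,z)=\psi(x)$ form a compact set, so there is a Borel selection $z=\zeta(x)$. For any such selection, define the *linearization of $H=S\circ\Phi$ at $u$* by

$$Gv:=P_\psi(v\circ\zeta),\qquad Tv:=u^\circ+P_\psi\big(c(\cdot,\zeta)+v\circ\zeta-u^\circ\big). \tag{2.3}$$

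Then $G$ is a kernel, and Assumption 2.2 i) gives

$$H(v)\le Tv=H(u)+G(v-u)\quad\forall v\in C_+(X),\qquad T0\ge\kappa\,G1. \tag{2.4}$$

Thus $H$ is the pointwise minimum of its linearizations. In particular, it is monotone, concave, and nonexpansive for $\|\cdot\|$.

**Lemma 2.3 (Solvability, after [10]).** *Let $\nu:=\kappa/\Lambda$. The map $H$ has a unique fixed point $\bar u\in C_+(X)$, and $\|H^k(v)-\bar u\|\le\Lambda(1-\nu)^k$ for all $v\in C_+(X)$ and $k\ge1$.*

*Proof.* For $\psi\ge\kappa\ge\nu u^\circ$ we have $S(\psi)=(u^\circ-P_\psi u^\circ)+P_\psi\psi\ge\nu u^\circ$. Hence $\nu u^\circ\le H(v)\le u^\circ$ on $C_+(X)$. If $(1-\theta)v\le v'$ with $\theta\in[0,1]$, then

$$H(v')\ge(1-\theta)H(v)+\theta H(0)\ge\big(1-(1-\nu)\theta\big)H(v).$$

Iterating from $\theta=1$ gives $\|H^k(v)-H^k(v')\|\le\Lambda(1-\nu)^k$ for all $v,v'\in C_+(X)$. So every orbit is a Cauchy sequence, and all assertions follow. ∎

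### 2.2 The algorithm and its global behavior

We call $u\in C_+(X)$ a *supersolution* if $H(u)\le u\le\Lambda$. Both $u^\circ$ and $\bar u$ are supersolutions. The upper bound is no restriction, since $\Lambda$ may be increased.

> **Algorithm 1 (Newton method for (F)).** Choose a supersolution $u_0$, for instance $u^\circ$. For $k=0,1,2,\dots$:
>
> 1. Compute $\psi_k:=\Phi(u_k)$, a selection $\zeta_k$, and $w_k:=S(\psi_k)$. Let $G_k,T_k$ be given by (2.3).
> 2. Solve $(\mathrm{Id}-G_k)(v_{k+1}-u_k)=w_k-u_k$ for $v_{k+1}\in\mathcal B(X)$.
> 3. If $v_{k+1}$ is continuous, set $u_{k+1}:=v_{k+1}$. Otherwise set $u_{k+1}:=w_k+\chi_k(v_{k+1}-w_k)$, where $\chi_k:=\min\{1,4(\psi_k-w_k)/\kappa\}$.

Some comments on the algorithm:

- **The Newton step.** Step 2 is equivalent to $v_{k+1}=T_kv_{k+1}$. It is the step of [1], with $v\mapsto v\circ\zeta_k$ in place of a Newton derivative of $\Phi$.
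- **The role of step 3.** A discontinuous selection can make $v_{k+1}$ discontinuous on the active set. Step 3 repairs this without changing the values at the targets of the impulses. On a grid, one always has $u_{k+1}=v_{k+1}$.

**Lemma 2.4 (One step).** *Let $u$ be a supersolution, let $\psi,\zeta,G,T$ be as in (2.3), and put $w:=H(u)$.*

i) *We have $\psi-u\ge\kappa$ on $\zeta(A(\psi))$.*

ii) *We have $\|G^j\|\le1/(\nu j)$ for $j\ge1$. The operator $\mathrm{Id}-G$ has a positive inverse of norm at most $1+1/\nu$.*

iii) *The functions $v_+,u_+$ produced from $u$ by steps 2 and 3 satisfy*
$$\bar u\le H(u_+)\le v_+\le u_+\le w\le u,$$
*and $u_+$ is a supersolution.*

*Proof.* i) Let $x\in A(\psi)$ and $y=\zeta(x)$. For $z\neq x$, Assumption 2.1 ii) gives

$$u(z)+c(y,z)\ge u(z)+c(x,z)-c(x,y)+\kappa\ge\psi(x)-c(x,y)+\kappa=u(y)+\kappa .$$

For $z=x$, the same lower bound follows from $u(x)\ge w(x)=\psi(x)\ge u(y)+\kappa$. Now minimize over $z$.

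ii) Iterating $T0+Gu=w\le u$ and using (2.4), we get $\kappa\sum_{j\ge1}G^j1\le\Lambda$. The sequence $G^j1$ decreases, so $\|G^j\|\le1/(\nu j)$. Hence the Neumann series converges in norm, and its sum has the stated properties.

iii) Apply the positive inverse to $\bar u\le T\bar u$ and to $Tu\le u$. This gives $\bar u\le v_+\le u$, and so $v_+=Tv_+\le Tu=w$ and $v_+\le u_+\le w$.

The function $v_+-w=G(v_+-u)$ is bounded and continuous on $I(\psi)$. The continuous cutoff in step 3 vanishes on $A(\psi)$, so $u_+$ is continuous. By i) and $w\le u$, the cutoff equals one on $\zeta(A(\psi))$. Therefore $H(u_+)\le Tu_+=Tv_+=v_+$. Finally, $\bar u\le H(u_+)$ by monotonicity. ∎

### 2.3 Superlinear convergence

Put $g:=\Phi(\bar u)-\bar u$. By uniform continuity, there is $\rho\in(0,1]$ such that

$$g(x)\ge\tfrac34\kappa,\quad|x-y|<\rho\qquad\Longrightarrow\qquad g(y)>\tfrac12\kappa. \tag{2.5}$$

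This is the only information about $\bar u$ that enters our constants.

**Theorem 2.5 (Global superlinear convergence).** *For every supersolution $u_0$ and all selections, Algorithm 1 is well defined, and $u_k$, $v_k$, $w_k$ decrease uniformly to $\bar u$. There is a constant $C$, depending only on $d$, $C_0$, $\Lambda/\kappa$ and $\rho$, such that the following holds.*

i) *For each $\delta\in(0,\frac12]$, the inequality*
$$\|v_{k+1}-\bar u\|_2\le\delta\,\|v_k-\bar u\|_2$$
*fails for at most $\exp(C\log^d(1/\delta))$ indices $k\ge1$.*

ii) *The convergence is $q$-superlinear in $L^2(\mu)$ and two-step $q$-superlinear in the maximum norm:*
$$\|v_{k+1}-\bar u\|_2\le o(1)\|v_k-\bar u\|_2,\qquad\|u_{k+2}-\bar u\|\le o(1)\|u_k-\bar u\|.$$

iii) *For all $k\ge1$,*
$$\|u_k-\bar u\|\le C\Lambda\exp\big(-k(\log k)^{1/d}/C\big).$$

For the proof, set

$$D:=\{g\ge\tfrac34\kappa\},\qquad U:=\{g>\tfrac12\kappa\},\qquad C_1:=\big(C_0(2/\rho)^d\big)^{1/2}.$$

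By (2.2) and (2.5),

$$\|y\|_D\le C_1\|y\|_2\qquad\forall y\in\mathcal H(U). \tag{2.6}$$

For a linear functional $\ell$ on $\mathcal H(U)$, let $\|\ell\|_*$ be its norm with respect to $\|\cdot\|_2$. The next lemma is proved in Appendix A.

**Lemma 2.6 (Covering estimate).** *For each $m\in\mathbb N$, the set of linear functionals on $\mathcal H(U)$ with $|\ell(y)|\le\|y\|_D$ is a union of at most $\exp(Cm^d)$ sets of $\|\cdot\|_*$-diameter at most $4C_12^{-m}$. The constant $C$ depends only on $C_1$.*

*Proof of Theorem 2.5.* Lemma 2.4 gives well-definedness, monotonicity, and $\bar u\le u_k\le H^k(u_0)$. Convergence then follows from Lemma 2.3. Put $e_k:=v_k-\bar u\ge0$ and $\varepsilon_k:=\|e_k\|_2$. Let $\bar G$ be the kernel of a linearization at $\bar u$.

*Step 1: The errors are harmonic near the targets.* Choose $k_0\ge1$, depending only on $\nu$, such that $0\le u_k-\bar u\le\kappa/4$ for $k\ge k_0$. For these $k$,

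$$g\ge\psi_k-u_k-\kappa/4,\qquad\psi_k-w_k\ge g-\kappa/4 .$$

By the first inequality and Lemma 2.4 i), $G_k$ is carried by $D$. The same is true of $\bar G$. By the second inequality, $U\subset I(\psi_k)$ and $u_{k+1}=v_{k+1}$ on $U$.

Formula (2.3) now shows that $T_kv-u^\circ\in\mathcal H(U)$ for every $v$. Likewise $\bar u-u^\circ\in\mathcal H(U)$. From now on let $k>k_0$. We have shown that

$$e_k\in\mathcal H(U),\qquad r_k:=T_k\bar u-\bar u\in\mathcal H(U),\qquad u_k-\bar u=e_k\ \text{ on }D.$$

*Step 2: Relative decay.* By (2.4) at $\bar u$ and by (2.6),

$$0\le e_{k+1}\le w_k-\bar u\le\bar Ge_k\le C_1\varepsilon_k. \tag{2.7}$$

Hence $e_{j+1}\le\bar G^{j-k}\bar Ge_k$ for $j>k$, and Lemma 2.4 ii) gives

$$\varepsilon_{j+1}\le\frac{C_1\varepsilon_k}{\nu(j-k)}. \tag{2.8}$$

*Step 3: Comparison of two linearizations.* By (2.4), $r_k\ge0$. From $T_ku_k=w_k$ and $T_kv_{k+1}=v_{k+1}$ we get

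$$r_k=w_k-\bar u-G_ke_k,\qquad e_{k+1}=r_k+G_ke_{k+1}. \tag{2.9}$$

Thus $r_k\le e_{k+1}\le C_1\varepsilon_k$ and $e_{k+1}=r_k+(\mathrm{Id}-G_k)^{-1}G_kr_k$. Since $\|G_kr_k\|\le\|r_k\|_D\le C_1\|r_k\|_2$, it follows that

$$\varepsilon_{k+1}^2\le C\|r_k\|_2^2\le C\varepsilon_k\int r_k\,d\mu .$$

Let $j>k$. Applying (2.4) at $u_j$ gives $w_k\le T_ju_k=\bar u+r_j+G_je_k$. Together with (2.9), this yields

$$r_k\le r_j+(G_j-G_k)e_k\le e_{j+1}+(G_j-G_k)e_k .$$

Define $\ell_k(y):=\int G_ky\,d\mu$. Integrating the last inequality and using (2.8), we obtain

$$\varepsilon_{k+1}^2\le C_2\Big(\frac1{j-k}+\|\ell_j-\ell_k\|_*\Big)\varepsilon_k^2\qquad\forall j>k>k_0, \tag{2.10}$$

where $C_2$ depends only on $C_1$ and $\nu$.

*Step 4: Counting.* Call $k$ *slow* if $\varepsilon_{k+1}>\delta\varepsilon_k$. Choose $m\le C\log(1/\delta)$ with $4C_1C_22^{-m}\le\delta^2/2$. Since $|\ell_k(y)|\le\|y\|_D$, Lemma 2.6 splits the indices $k>k_0$ into at most $\exp(Cm^d)$ classes, within each of which $C_2\|\ell_j-\ell_k\|_*\le\delta^2/2$.

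If $k$ is slow and $j>k$ lies in the same class, then (2.10) forces $j-k<2C_2\delta^{-2}$. Each class therefore contains at most $1+2C_2\delta^{-2}$ slow indices. This proves i). Assertion ii) follows from i), because (2.7) gives

$$\varepsilon_{k+1}\le\|u_{k+1}-\bar u\|\le C_1\varepsilon_k .$$

For iii), let $k$ be large and choose $\delta$ so that the bound in i) equals $k/4$. The $\varepsilon_j$ are nonincreasing and at most $\Lambda$, so $\varepsilon_{k-1}\le\Lambda\delta^{k/2}$. Now use $\|u_k-\bar u\|\le C_1\varepsilon_{k-1}$. The remaining small $k$ are covered by enlarging $C$. ∎

## 3 Elliptic QVIs of impulse control

We now verify Assumption 2.2, first for (Q) and then for its discretization.

### 3.1 The problem in function space

**Assumption 3.1.**

i) $\Omega\subset\mathbb R^d$ is a bounded open Lipschitz set, possibly disconnected. We put $X:=\bar\Omega$ and let $\mu$ be normalized Lebesgue measure.

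ii) $V$ is $H_0^1(\Omega)$ or $H^1(\Omega)$, and the form
$$a(u,v)=\int_\Omega\mathbf M\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)v+a_0uv$$
is coercive on $V$. Its coefficients are bounded and measurable, $\mathbf M$ is uniformly elliptic, and $a_0\ge0$.

iii) $0\le f\in L^p(\Omega)$ for some $p\in(d/2,\infty)$, and $c$ satisfies Assumption 2.1.

Let $\mathcal A\colon V\to V^*$ be the operator induced by $a$, and put $u^\circ:=\mathcal A^{-1}f\ge0$. Let $S(\psi)$ be the solution of the variational inequality over $\{v\in V:v\le\psi\text{ a.e.}\}$ with right-hand side $f$.

We call $y$ *harmonic* in a relatively open set $U\subset\bar\Omega$ if $\theta y\in V$ for all Lipschitz $\theta$ with compact support in $U$, and $a(y,v)=0$ for all $v\in V$ with compact support in $U$. We use three classical facts; see [8, Chapter 8], [15] for the Neumann case, and [19, Chapter 4].

- **(F1)** If $y\in V$ and $a(y,v)=\int f_0v+\mathbf F\cdot\nabla v$ for all $v\in V$, with $f_0\in L^p$ and $\mathbf F\in L^{2p}$, then $y\in C(\bar\Omega)$ and $\|y\|\le C(\|f_0\|_{L^p}+\|\mathbf F\|_{L^{2p}})$.
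- **(F2)** Functions harmonic in $U$ have representatives that are continuous on $U$ and satisfy (2.2). The constant $C_0$ depends only on $\Omega$ and the bounds on the coefficients. (De Giorgi–Moser; at a Neumann boundary one flattens and reflects.)
- **(F3)** For bounded obstacles with nonempty admissible sets, $S(\psi)\le u^\circ$ and $\|S(\phi)-S(\psi)\|_{L^\infty}\le\|\phi-\psi\|_{L^\infty}$. If $\psi\in V$ and $\mathcal A\psi\in L^p$, then $\min(f,\mathcal A\psi)\le\mathcal AS(\psi)\le f$ (Lewy–Stampacchia).

**Lemma 3.2 (Properties of $S$).** *Assumption 2.2 holds, with $\mathcal H(U)$ the space of functions in $\mathcal B(X)$ that are continuous and harmonic in $U$.*

*Proof.* We first show that $S(\psi)$ is continuous. We have $S(\psi)=S(\min(\psi,u^\circ))$, and $\min(\psi,u^\circ)$ is a uniform limit of Lipschitz elements of $V$. Each of these satisfies an equation as in (F1) with bounded $f_0$ and $\mathbf F$. Approximating $\mathbf F$ in $L^{2p}$ by fields in $C_c^\infty(\Omega)$, we find that $\min(\psi,u^\circ)$ is a uniform limit of functions $\phi_j\in V$ with $\mathcal A\phi_j\in L^\infty$. By (F1) and (F3), the $S(\phi_j)$ are continuous and converge uniformly to $S(\psi)$.

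Write $A=A(\psi)$ and $I=I(\psi)$. Let $V_I$ be the closure in $V$ of the functions with compact support in $I$. We need the following maximum principle. Suppose that $\phi\in V\cap C(X)$, that $\phi\le t$ on $A$ for some $t\ge0$, and that $y\in\phi+V_I$ satisfies $a(y,v)\le0$ for all $0\le v\in V_I$. Then $y\le t$, as one sees by testing with $(y-t-\epsilon)^+\in V_I$.

For $\phi\in V\cap C(X)$, let $\Pi\phi\in\phi+V_I$ solve $a(\Pi\phi,v)=0$ for all $v\in V_I$. The restrictions of such $\phi$ are dense in $C(A)$. (In the Dirichlet case $A\subset\Omega$, because $\psi\ge\kappa$.) By the maximum principle and the Riesz theorem, for each $x\in I$ there is a nonnegative measure $\omega_x$ on $A$, of mass at most one, with $\Pi\phi(x)=\int\phi\,d\omega_x$. For $x\in A$, put $\omega_x:=\delta_x$. These measures define $P_\psi$.

The space $\mathcal H(I)$ is closed under bounded pointwise limits, by (2.2) and Caccioppoli's inequality. The monotone class theorem therefore shows that $P_\psi$ maps $\mathcal B(X)$ into $\mathcal H(I)$.

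Finally, let $y\in V\cap C(X)$ satisfy $\mathcal Ay\le0$. The maximum principle, applied to $y-\Pi y$, gives $y\le P_\psi y$. The choice $y=-u^\circ$ yields $P_\psi u^\circ\le u^\circ$. The choice $y=S(\phi)-u^\circ\le\phi-u^\circ$ yields the inequality in (2.1). Equality holds for $\phi=\psi$, since $S(\psi)-u^\circ$ is harmonic in $I$ and equals $\psi-u^\circ$ on $A$. ∎

**Theorem 3.3 (Convergence for (Q)).** *Under Assumption 3.1, problem (Q) has a unique solution $\bar u$, and all conclusions of Theorem 2.5 hold. Moreover,*

$$a(w_k-\bar u,w_k-\bar u)\le\kappa^{-1}\|w_k-\bar u\|\int_\Omega f\bar u .$$

*In particular, $\|w_k-\bar u\|_{H^1(\Omega)}\le C\exp(-k(\log k)^{1/d}/C)$ with a constant depending only on the data and $\Lambda$.*

*Proof.* In view of Lemmas 2.3 and 3.2, only the energy estimate remains. Let $y:=w_k-\bar u\ge0$, and assume $t:=\|y\|>0$. Testing the inequality for $w_k$ with $\bar u$ gives $a(w_k,y)\le\int fy$. Since $\kappa y/t\le\kappa\le\Phi(\bar u)$, we may test (Q) with $\kappa y/t$. This gives $\int fy-a(\bar u,y)\le(t/\kappa)\int f\bar u$. Add the two inequalities. ∎

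**Remark 3.4 (Examples).** Assumption 2.1 holds in the following cases.

a) *The Bensoussan–Lions operator.* Let $\Omega$ be a box, and let $c_0\ge0$ be continuous and subadditive on $[0,\infty)^d$. Put $c(x,z)=\kappa+c_0(z-x)$ if $z\ge x$ componentwise, and $c=\infty$ otherwise.

b) *Unrestricted impulses.* On any $\Omega$, take $c=\kappa+c_1$, where $c_1\ge0$ is continuous and satisfies the triangle inequality.

c) *Optimal switching.* Let $\Omega$ consist of at least two separated copies of one domain. Allow only jumps from $x$ in copy $i$ to $x$ in copy $j\ne i$, at a continuous cost $k_{ij}(x)\ge\kappa$. Assume $k_{ij}+k_{jl}\ge k_{il}+\kappa$ for distinct $i,j,l$.

With two regimes, c) reads $u_1=S_1(k_{12}+S_2(k_{21}+u_1))$. Both maps in this composition solve variational inequalities, a situation left open in [1, Section 4.5].

### 3.2 Mesh-independence

Let $\Omega=(0,1)^d$ and $X_h:=\bar\Omega\cap h\mathbb Z^d$, where $1/h\in\{2,3,\dots\}$. Equip $X_h$ with normalized counting measure, and let $\Delta_h$ be the $(2d+1)$-point Laplacian. Given a grid function $f_h$, define $w=S_h(\psi)$ by

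$$\max(-\Delta_hw-f_h,\ w-\psi)=0\ \text{ at interior nodes},\qquad w=0\ \text{ at boundary nodes}.$$

Define $\Phi_h$ by minimizing over $z\in X_h$ only.

**Theorem 3.5 (Mesh-independent superlinear convergence).** *Let $c$ satisfy Assumption 2.1 on $\bar\Omega$. Suppose that each $\Phi_h$ is finite-valued and that*

$$\|\Phi_h(v)-\Phi(v)\|_{X_h}\to0\quad\text{as }h\to0,\qquad\forall v\in C(\bar\Omega). \tag{3.1}$$

*Fix $\bar f>0$ and put $\Lambda:=\max(\kappa,\bar f/8)$. Then Theorem 2.5 holds for $H_h:=S_h\circ\Phi_h$, with one constant $C$ for all $h$ and all $0\le f_h\le\bar f$.*

The hypotheses on $\Phi_h$ hold in cases a) and b) of Remark 3.4, as one sees by rounding a minimizer up to the grid.

*Proof.* Let $\mathcal H(U)$ consist of the grid functions that satisfy $\Delta_hy=0$ at the interior nodes of $U$ and vanish at the boundary nodes of $U$. Let $P_\psi\phi$ be the element of $\mathcal H(I(\psi))$ that equals $\phi$ on $A(\psi)$. The discrete maximum principle gives Assumption 2.2 i), with $0\le u^\circ=(-\Delta_h)^{-1}f_h\le\bar f/8$. It remains to find uniform values of $C_0$ and $\rho$.

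*The constant $C_0$.* For $r\le4h$, (2.2) is trivial. Otherwise, extend $y^2$ by zero to $h\mathbb Z^d$. The extension is discretely subharmonic at all lattice points at distance less than $r$ from $x$. A simple random walk on $\mathbb Z^d$ started at $0$ leaves $\{|z|<j\}$ through any given point with probability at most $Cj^{1-d}$ [13, Lemma 1.7.4]. Hence

$$y(x)^2\le Cj^{1-d}\sum_{j\le|z|<j+1}y(x+hz)^2\qquad\text{for integers }\ \frac r{4h}\le j\le\frac rh-1 .$$

Averaging over $j$ gives (2.2) with $C_0=C_0(d)$.

*The constant $\rho$.* Call a family of grid functions *precompact* if, for each $\epsilon>0$, there is a finite set $\mathcal F\subset C(\bar\Omega)$ such that every member lies, on its own grid, within $\epsilon$ of an element of $\mathcal F$. The maps $\Phi_h$ preserve precompactness, by nonexpansiveness and (3.1).

The maps $S_h$ do so as well, with $f_h$ allowed to vary. By nonexpansiveness, it suffices to consider one smooth obstacle $\phi\ge\kappa$. At an active node, $w=S_h(\phi)$ touches $\phi$ from below, so $-\Delta_h\phi\le-\Delta_hw\le f_h$ there. Hence $|\Delta_hw|\le K$ at all interior nodes, with $K$ independent of $h$ and $f_h$.

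This implies a uniform Lipschitz bound by a standard reflection argument. Extend $w$ by odd reflections to a $2$-periodic function. Let $\sigma$ be the reflection that exchanges two neighboring nodes, and let $t$ be the signed distance from its mirror. Then $w-w\circ\sigma$ is odd about $t=0$ and $t=1$, and its discrete Laplacian is bounded by $2K$. Comparison on $0<t<1$ with the odd extension of $2Kt(1-t)$ shows that the two nodal values differ by at most $Kh$. The Arzelà–Ascoli theorem now gives precompactness.

By induction, $\{H_h^k(0)\}_{h,f_h}$ is precompact for each $k$. By Lemma 2.3, so is the family of discrete solutions $\bar u_h$, and therefore so is the family $\Phi_h(\bar u_h)-\bar u_h$. Taking $\epsilon=\kappa/16$ in the definition gives (2.5) with a uniform $\rho$. ∎

## 4 A worst-case example

We now show that the rate in Theorem 2.5 iii) cannot be improved for $d=2$. In particular, no bound of the form $Ck^{-\gamma k}$ holds with the same uniformity.

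**Theorem 4.1 (Sharpness).** *Let $\Omega$ be the unit disc, $V=H^1(\Omega)$, and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v+uv$. There are a smooth $f\ge0$ and constants $\kappa,\Lambda,\rho,C$ with the following property. For each $N\ge2$, there exist a cost $c$, for which Assumptions 2.1 and 2.2 and (2.5) hold with these constants, and a supersolution $u_0$, such that every run of Algorithm 1 satisfies*

$$\|u_N-\bar u\|\ge\exp\big(-CN\sqrt{\log N}\big).$$

We place $N$ perforated circles near $\partial\Omega$. Each offers an impulse that is slightly too expensive. The excess costs are shaped so that the error made by using one circle makes the next inner circle look attractive.

Put $L:=\lceil\sqrt{\log_2N}\,\rceil$ and $\eta:=\exp(-KL)$, where $K$ is a large absolute constant. The constants in $C$ and $O(\cdot)$ depend on neither $N$ nor $K$ until the last line of the proof. In this section, *harmonic* refers to the equation $-\Delta y+y=0$ alone. Let $q$ be the radial harmonic function with $q(1)=1$. It is positive and increasing, and $q(1/2)<0.85$.

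### 4.1 The targets

Order the words of length $1,\dots,L$ over $\{1,\dots,2^L\}$ lexicographically, with each word preceding its extensions. There are at least $N$ words, and we identify the first $N$ with $1,\dots,N$. Let $l(j)$ be the length of $j$, and let $J_j$ be the set of its nonempty prefixes, including $j$. Define

$$z(l,s):=\tfrac12\exp\Big(\mathrm i\Big(\frac{2\pi l}{L+1}+s\,8^{-L}\Big)\Big)\in\mathbb C\cong\mathbb R^2 .$$

Put $z_*:=z(0,0)$, $z_j:=z(l(j),\text{last letter of }j)$, and $Z:=\{z_*,z_1,\dots,z_N\}$.

**Lemma 4.2.** *There is a number $1\le B\le\exp(CL)$ such that, for each $j$, some harmonic function $p_j$ with $\|p_j\|_{C^1(\bar\Omega)}\le B$ satisfies*

$$p_j(z_*)=0,\qquad p_j(z_i)=-4^{-l(i)}\ \text{ for }i\in J_j,\qquad p_j\ge1\ \text{ on the rest of }Z .$$

*Proof.* Let $x_{l(i)}:=z_i$ for $i\in J_j$, and let $x_l:=z(l,0)$ for the remaining $l\in\{0,\dots,L\}$. On the circle $|z|=\frac12$, consider

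$$\Theta(z):=\prod_{l}|2z-2x_l|^2,\qquad\Theta_l(z):=\prod_{l'\ne l}|2z-2x_{l'}|^2 .$$

These are trigonometric polynomials of degree at most $L+1$, bounded by $4^{L+1}$.

The distances from one $(L+1)$-th root of unity to the others have product $L+1$. Angular shifts of size at most $4^{-L}$ reduce each distance by at most one half. Hence $\Theta_l(z(l,s))\ge4^{-L}$, and $\Theta\ge\exp(-CL)$ on $Z\setminus\{x_0,\dots,x_L\}$. For a suitable $C$, the function

$$\exp(CL)\,\Theta-\sum_{l=1}^{l(j)}4^{-l}\,\Theta_l/\Theta_l(x_l)$$

therefore has the required values. Extend its Fourier modes harmonically, using the modified Bessel functions $I_m(|x|)$. Since $I_m(2)\le C4^mI_m(1/2)$, interior estimates give the bound. ∎

### 4.2 The perforated circles

Put $R_i:=1-\eta^{i+1}$, $R_i':=(1+R_i)/2\in(R_i,R_{i+1})$, and $\Sigma_i:=\{|x|=R_i\}$. The set $F_i$ will consist of $m_i$ equal, equally spaced closed arcs of $\{|x|=R_i'\}$. Arcs are regular for the Dirichlet problem, so the boundary value problems below have solutions in $H^1(\Omega)\cap C(\bar\Omega)$.

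Let $\pi_i\varphi$ be harmonic in $\Omega\setminus F_i$, equal to $\varphi$ on $F_i$, and zero on $\partial\Omega$. By rotational symmetry and the interior gradient estimate, $\pi_i1$ oscillates by at most $\eta$ on $\Sigma_i$ if $m_i$ is large enough. Fix such an $m_i$. As the arcs grow from points to the full circle, $\pi_i1$ increases on $\Sigma_i$ from $0$ to $q(R_i)/q(R_i')>\frac12$. It does so continuously, because finite sets are polar. We can thus choose the arcs so that $|\pi_i1-\frac12|\le\eta$ on $\Sigma_i$.

For $x\in\Sigma_i$, comparison with $y\mapsto1-2x\cdot y+|x|^2$ gives $\pi_i(|\cdot-x|^2)(x)\le1-|x|^2\le2\eta^2$. By the Cauchy–Schwarz inequality,

$$|\pi_i\varphi-\tfrac12\varphi|\le3\eta\,\|\varphi\|_{C^1(\bar\Omega)}\quad\text{on }\Sigma_i. \tag{4.1}$$

We also use the barrier $\beta_i(x):=\log|x|/\log R_i'$ on $\{R_i'\le|x|\le1\}$. It satisfies $-\Delta\beta_i+\beta_i\ge0$, and $\beta_i\le4\eta$ for $|x|\ge R_{i+1}$.

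**Lemma 4.3.** *Let $J\subset\{1,\dots,N\}$ have at most $L$ elements. Let $\varphi_*$ and $\varphi_i$, $i\in J$, be harmonic in $\Omega$, with $C^1(\bar\Omega)$-norms at most $t$. Let $y$ be harmonic off $\bigcup_{i\in J}F_i$, with $y=\varphi_i$ on $F_i$ for $i\in J$ and $y=\varphi_*$ on $\partial\Omega$. Define*

$$Y_{N+1}:=\varphi_*,\qquad Y_i:=\tfrac12(\varphi_i+Y_{i+1})\ \text{ for }i\in J,\qquad Y_i:=Y_{i+1}\ \text{ for }i\notin J.$$

*Then $y=Y_i+O(2^L\eta t)$ on $\Sigma_i$, and also on $F_i$ if $i\notin J$. For $i=1$, the estimate holds on all of $\{|x|\le R_1\}$.*

*Proof.* Assume $t=1$. Define $y^{(i)}$ like $y$, with $J\cap[i,N]$ in place of $J$. Put $E_i:=\max_{|x|\le R_i}|y^{(i)}-Y_i|$, so that $E_{N+1}=0$. If $i\notin J$, then $y^{(i)}-Y_i=y^{(i+1)}-Y_{i+1}$, which is bounded by $E_{i+1}$ on $\{|x|\le R_{i+1}\}$.

If $i\in J$, consider $y^{(i)}-y^{(i+1)}-\pi_i(\varphi_i-Y_{i+1})$. This function is bounded by $E_{i+1}$ on $F_i$ and by $2\beta_i\le8\eta$ on the later sets $F_{i'}$, $i'\in J$. It vanishes on $\partial\Omega$. The maximum principle and (4.1) give $E_i\le2E_{i+1}+14\eta$. Hence $E_i\le14\cdot2^L\eta$ for all $i$.

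Finally, $y^{(1)}=y$. For $i\ge2$, the maximum principle gives $|y-y^{(i)}|\le2\beta_{i-1}\le8\eta$ on $\{|x|\ge R_i\}$. ∎

### 4.3 The iterates

*Proof of Theorem 4.1.* We first construct the errors and the obstacle solutions, and then a cost that produces them.

*Step 1: The errors.* For $1\le j\le N+1$, put

$$\tau_j:=\eta^{2N+3-j},\qquad b_j:=\tau_j\Big(q+\frac{p_{j-1}}{100B}\Big),\qquad\text{where }p_0:=0.$$

Then $0.97\tau_j\le b_j\le1.01\tau_j$ on the shell $\{R_1\le|x|\le1\}$. Set $\xi_N:=b_{N+1}$. For $1\le j\le N$, let $\xi_{j-1}$ be harmonic off $\bigcup_{i\in J_j}F_i$, with

$$\xi_{j-1}=b_i+\xi_{j-1}(z_i)\ \text{ on }F_i\ \ (i\in J_j),\qquad\xi_{j-1}=\xi_{j-1}(z_*)\ \text{ on }\partial\Omega. \tag{4.2}$$

As an equation for the values on $Z$, this is a contraction with factor at most $q(1/2)/q(R_1)<0.9$. So it has a unique solution, and $0\le\xi_{j-1}\le C\tau_j$.

A constant on $F_i$ or on $\partial\Omega$ is the restriction of a multiple of $q$, so Lemma 4.3 applies to (4.2). In $Y_1$, the term $b_j$ has weight $2^{-l(j)}$, the other $b_i$ are $O(\eta\tau_j)$, and $q$ is constant on $Z$. After shifting the index, we obtain for $1\le j\le N$ that

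$$\xi_j=\alpha_j+s_jp_j+O(\delta_j)\ \text{ on }Z,\qquad\frac{2^{-L}\tau_{j+1}}{100B}\le s_j\le\frac{\tau_{j+1}}{100},\qquad\delta_j:=2^L\eta\tau_{j+1}, \tag{4.3}$$

with constants $\alpha_j,s_j$. For $j=N$ this is immediate from the definition. The ratio $\delta_j/(4^{-L}s_j)$ is at most $100B\,16^L\eta$. It is therefore as small as we wish if $K$ is large.

*Step 2: The obstacle solutions.* For $1\le j\le N$, let $y_j$ be the function of Lemma 4.3 with

$$J=J_j,\qquad\varphi_i=b_i+\xi_j(z_i)\,q/q(R_i'),\qquad\varphi_*=\xi_j(z_*)\,q .$$

On the shell, (4.3) gives $\varphi_i=\alpha_j-4^{-l(i)}s_j+O(\delta_j)$ and $\varphi_*=\alpha_j+O(\delta_j)$. By Lemma 4.3,

$$y_j=\alpha_j-W_is_j+O(\delta_j)\quad\text{on }\Sigma_i,\text{ and on }F_i\text{ if }i\notin J_j .$$

Here $W_i=0$ for $i>j$. For $i\le j$, let $l$ be the length of the first prefix of $j$ that is at least $i$. Then

$$W_i=\sum_{l'=l}^{l(j)}2^{-(l'-l+1)}4^{-l'}\in\big[\tfrac12\,4^{-l},\ \tfrac47\,4^{-l}\big].$$

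We claim that

$$y_j>\varphi_i\ \text{ on }\Sigma_i\cup\Sigma_{i+1}\qquad\text{for }i\in J_j, \tag{4.4}$$

$$y_j<b_i+\xi_j(z_i)\ \text{ on }F_i\qquad\text{for }i\notin J_j. \tag{4.5}$$

Inequality (4.4) follows from $W_i,W_{i+1}\le\frac474^{-l(i)}$. For (4.5), there are three cases.

- If $i>j$, then $b_i\ge0.97\tau_{j+1}$, while $s_jp_j(z_i)\ge-\tau_{j+1}/400$.
- If $i<j$ and $p_j(z_i)\ge1$, the inequality holds with margin $s_j-O(\delta_j)$.
- Otherwise $i<j$, and $i$ has the same length and last letter as a prefix of $j$. Since $i\notin J_j$, the two words differ at an earlier position. So $i$ precedes the prefix of $j$ of length $l(i)-1$. Hence $W_i\ge2\cdot4^{-l(i)}$, while $p_j(z_i)=-4^{-l(i)}$.

In each case the margin exceeds the error terms, which proves the claim.

*Step 3: The data.* Fix a smooth radial function $0\le\vartheta\le1.1$ with $\vartheta=0$ for $|x|\le\frac12$ and $\vartheta=2-|x|$ for $|x|\ge0.95$. Put $\bar u:=\vartheta+\|\Delta\vartheta\|$ and $f:=-\Delta\bar u+\bar u\ge0$. Then

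$$\int_\Omega fv-a(\bar u,v)=\int_{\partial\Omega}v\qquad\forall v\in V. \tag{4.6}$$

Let $\Gamma_{z_*}:=\partial\Omega$ and $\gamma^0_{z_*}:=0$. For the other $z\in Z$, let $\Gamma_z$ be the union of the $F_i$ with $z_i=z$. Choose a continuous $\gamma_z^0\colon\bar\Omega\to[0,2\tau_N]$ that equals $b_i$ on each of these $F_i$. For all $z\in Z$, define

$$\gamma_z:=\max\Big(\gamma_z^0,\ \max_{1\le j\le N}\big(y_j-\xi_j(z)\big)\Big)+\frac{\operatorname{dist}(\cdot,\Gamma_z)}{100}.$$

Then $0\le\gamma_z\le0.1$. By the boundary conditions for $y_j$ and by (4.5), $\gamma_z=\gamma_z^0$ on $\Gamma_z$. Moreover,

$$y_j(x)\le\xi_j(z)+\gamma_z(x), \tag{4.7}$$

with equality exactly when $x\in\partial\Omega$ and $z=z_*$, or when $x\in F_i$ and $z=z_i$ for some $i\in J_j$.

Set $c(x,z):=\max(1,\vartheta(x))+\gamma_z(x)$ for $z\in Z$, and $c(x,z):=\infty$ otherwise. The finite values of $c$ lie in $[1,1.2]$, so Assumption 2.1 holds with $\kappa=0.8$. For every continuous $\xi$,

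$$\Phi(\bar u+\xi)=\bar u+(1-\vartheta)^++\min_{z\in Z}\big(\xi(z)+\gamma_z\big). \tag{4.8}$$

*Step 4: Verification.* A continuous $w\in V$ with $w\le\psi$ equals $S(\psi)$ if the functional $\lambda(v):=\int fv-a(w,v)$ is nonnegative and supported in $\{w=\psi\}$. Indeed, for admissible $v$, the function $(v-w-\epsilon)^+$ vanishes near that set, so $\lambda(v-w)\le\epsilon\lambda(1)$ for all $\epsilon>0$.

By (4.6) and (4.8), this criterion shows that $\bar u$ solves (Q). Since $0\le g-(1-\vartheta)^+\le0.1$, condition (2.5) holds with a $\rho$ depending only on $\vartheta$.

Next take $w=\bar u+y_j$ and $\psi=\Phi(\bar u+\xi_j)$. By (4.7) and (4.8), $w\le\psi$, with equality exactly on $\partial\Omega\cup\bigcup_{i\in J_j}F_i$. The functional $\lambda(v)=\int_{\partial\Omega}v-a(y_j,v)$ is supported in this set. We check its sign locally.

- Let $i\in J_j$. By (4.4), $y_j-\varphi_i\ge0$ between $\Sigma_i$ and $\Sigma_{i+1}$. This function vanishes on $F_i$ and is harmonic elsewhere in that annulus, so it is a weak subsolution there. Hence $\lambda\ge0$ near $F_i$.
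- Near $\partial\Omega$ we have $|y_j-\varphi_*|\le C\tau_{N+1}\beta_N$. Thus $|\partial_\nu y_j|\le C\eta<1$ on $\partial\Omega$, and $\lambda\ge0$ there too.

Consequently $H(\bar u+\xi_j)=\bar u+y_j$. On the active set the minimizers are unique, and they are given by the equality cases of (4.7).

By (4.2), the continuous function $v=\bar u+\xi_{j-1}$ satisfies $v=c(\cdot,\zeta)+v\circ\zeta$ on this active set, and $v-u^\circ$ is harmonic off it. Thus $v=Tv$ for the linearization at $\bar u+\xi_j$. One step of Algorithm 1 therefore maps $\bar u+\xi_j$ to $\bar u+\xi_{j-1}$.

Finally, take $u_0:=\bar u+\xi_N$ and $\Lambda:=\|u^\circ\|+1$. On the active set for $j=N$,

$$y_N\le(0.86+2\eta)\tau_{N+1}\le\xi_N .$$

The maximum principle gives $y_N\le\xi_N$ everywhere, so $u_0$ is a supersolution. It follows that $u_N=\bar u+\xi_0$, and on $F_1$ we have

$$\xi_0\ge0.97\,\tau_1=0.97\exp\big(-KL(2N+2)\big).$$

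Since $K$ is absolute and $L\le C\sqrt{\log N}$, the theorem follows. ∎

## Appendix A: The covering estimate

*Proof of Lemma 2.6.* We may assume $D\neq\emptyset$. For $0\le j\le m$, put

$$\rho_j:=\frac\rho2\Big(1+\frac jm\Big),\qquad D_j:=\{x\in X:\operatorname{dist}(x,D)<\rho_j\}\subset U,\qquad Q_j(y):=\int_{D_j}y^2\,d\mu .$$

Let $F\subset\mathcal H(U)$ be a subspace of finite dimension $n\ge1$ on which $Q:=Q_0-4^{-m}Q_m$ is positive definite. All $Q_j$ are then positive definite on $F$. Let $t_j$ be the trace of $Q_{j-1}$ with respect to $Q_j$ on $F$.

If $y_1,\dots,y_n$ is a $Q_j$-orthonormal basis of $F$ and $x\in D_{j-1}$, then (2.2) gives

$$\sum_iy_i(x)^2=\max_{y\in F,\ Q_j(y)=1}y(x)^2\le C_0\big(\rho_j-\operatorname{dist}(x,D)\big)^{-d}.$$

For fixed $x$, the radii $\rho_j-\operatorname{dist}(x,D)$ that occur as $j$ increases exceed $\rho/(2m),\,2\rho/(2m),\dots$ in turn. Integrating over $D_{j-1}$, summing over $j$, and using $d\ge2$, we get $\sum_jt_j\le2C_1^2m^d$. Two applications of the inequality of arithmetic and geometric means give

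$$4^{-mn}\le\frac{\det Q_0}{\det Q_m}=\prod_{j=1}^m\frac{\det Q_{j-1}}{\det Q_j}\le\prod_{j=1}^m\Big(\frac{t_j}n\Big)^n\le\Big(\frac{2C_1^2m^{d-1}}n\Big)^{mn}.$$

Hence $n\le8C_1^2m^{d-1}$.

Now take such an $F$ of maximal dimension $n$, possibly zero, and let $E$ be its $Q$-orthogonal complement. Then $\mathcal H(U)=F\oplus E$, and $Q\le0$ on $E$ by maximality. With (2.2), this gives

$$\|y\|_D\le C_1Q_0(y)^{1/2}\le C_12^{-m}\|y\|_2\qquad\forall y\in E .$$

Let $\ell$ be as in the lemma. By the Hahn–Banach theorem and (2.6), we can write $\ell=\ell'+\ell''$, where $\|\ell''\|_*\le C_12^{-m}$, $\ell'$ vanishes on $E$, and $\|\ell'\|_*\le2C_1$. The functionals $\ell'$ lie in a ball of radius $2C_1$ in a normed space of dimension at most $n$. This ball is covered by at most $(1+2^{m+2})^n\le\exp(Cm^d)$ balls of radius $C_12^{-m}$. Every $\ell$ lies within $2C_12^{-m}$ of one of their centers. ∎
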